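# Aligning Human and AI Confidence Can Require Polynomial Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision makers learn to use an AI model faster when its confidence is aligned with their own. We ask what it costs to bring the two confidences together by conversation. Aaronson (2005) showed that two Bayesians can agree to within $\varepsilon$ on the probability of an event using $O(1/\varepsilon^2)$ bits. His lower bound was only $\Omega(\log(1/\varepsilon))$, and he asked whether polynomially many bits are ever necessary. We show that they are as soon as the label takes three values. There are instances on which every protocol, with any amount of randomization and interaction, needs $\Omega(\varepsilon^{-1/19})$ bits to reach agreement with any constant probability. For binary labels, we show that protocols with $r$ messages need $\varepsilon^{-\Omega(1/r)}$ bits, and that one extra message can reduce the cost to $O(r\log(1/\varepsilon))$. Conversely, for any fixed number of labels, two messages of polynomial length always suffice. The case of binary labels with unlimited interaction remains open.

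## 1 Introduction

A confidence value from an AI model is useful only if the decision maker can reconcile it with her own judgment. Corvelo Benz and Gomez-Rodriguez (2023) formalized this through alignment, which asks that the probability of a positive label be monotone in both confidences. Corvelo Benz, Straitouri and Gomez-Rodriguez (2026) then showed that alignment lowers the regret of learning to decide.

These results concern the confidence the decision maker holds *before* receiving advice. Alignment with that confidence is cheap: if she reports it and a Bayesian model conditions on her report, the two are perfectly aligned. However, the advice changes her confidence, her reaction changes the model's, and so on. The strongest form of alignment one can hope for is *agreement*, meaning that the two confidences are within $\varepsilon$ of each other when the conversation ends.

The cost of agreement has been open since Aaronson (2005). He proved an upper bound of $O(1/\varepsilon^2)$ bits and a lower bound of $\Omega(\log(1/\varepsilon))$, and asked whether some instance forces every protocol to use polynomially many bits (his Section 3.2, question 3). To our knowledge, the literature contains no superlogarithmic lower bound against all protocols for any fixed number of labels.

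**Our contributions.** Our main result is that agreement on a label with three values requires $\Omega(\varepsilon^{-1/19})$ bits (Theorem 2). The bound holds for every protocol, even one that is allowed to fail with probability $0.99$. Hence, for every fixed number of labels $d\ge3$, the communication complexity of agreement is $\varepsilon^{-\Theta(1)}$.

The proof builds an instance in which one party must have the last word, but neither knows which. Any short conversation that ends in agreement would identify that party, and would thereby compare two very large numbers with too little communication.

Aaronson posed his question for a single probability, whereas three labels involve two. For a single probability, we prove a polynomial lower bound for every fixed number of messages, and an exponential gap between $r$ and $r+1$ messages (Theorem 3). We also show that two messages of polynomial length are always enough (Theorem 1).

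**Further related work.** The study of agreement goes back to Aumann (1976) and Geanakoplos and Polemarchakis (1982). Aaronson (2005) gave a nearly quadratic lower bound for one particular protocol, in which the parties take turns announcing their confidence, and showed that another protocol does better on the same example. Collina et al. (2025) extended his upper bound to human–AI interaction and to $d$-dimensional predictions, with $O(d/(\delta\varepsilon^2))$ messages for failure probability $\delta$. Frongillo et al. (2023), Kong and Schoenebeck (2023) and Bedaywi et al. (2026) study when agreement leads to accurate predictions or good decisions.

We borrow several tools. Our harmonic weights imitate the series representation of stable laws (LePage et al., 1981), and play the role of the Cauchy variables in the sketches of Indyk (2006). The hardness of comparing two numbers is due to Viola (2015) and Braverman and Weinstein (2016). We derive the form we need from Hilbert's inequality; see also Srinivasan and Yehudayoff (2023). Our binary instance is modeled on pointer chasing (Nisan and Wigderson, 1993). Theorem 1 uses the squared-error potential of Aaronson (2005) and Hébert-Johnson et al. (2018).

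## 2 Reaching Agreement with AI Assistance

In this section, we define conversations and agreement, and then show that polynomial communication suffices even with minimal interaction.

### 2.1 Conversations between a Decision Maker and an AI Model

An instance is a finite joint distribution $P$ of features $X$ observed by an AI model, features $V$ observed by a human, and a label $Y\in\{0,\dots,d-1\}$. Both parties know $P$. Unlike in the setting of Corvelo Benz et al. (2026), each party may observe something the other does not.

A protocol is a binary tree whose internal nodes are assigned to the parties. At each node, the assigned party sends a bit, which may depend on its features, the earlier bits and private randomness. The protocol *uses $k$ bits* if the tree has depth at most $k$. A *message* is a maximal run of consecutive bits from one party.

We write $\tau$ for the transcript and $\tau_t$ for its first $t$ bits. As usual,
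$$\Pr(\tau_t\mid X=x,V=v)=a_{\tau_t}(x)\,b_{\tau_t}(v), \tag{1}$$
where both factors lie in $[0,1]$ and each bit changes only its sender's factor. In particular, independent features remain independent given $\tau_t$.

The final AI confidence $B$ and human confidence $H$ are the vectors
$$B_y=P(Y=y\mid X,\tau),\qquad H_y=P(Y=y\mid V,\tau).$$
The protocol reaches *$(\varepsilon,\delta)$-agreement* if $P(\|B-H\|_\infty\le\varepsilon)\ge1-\delta$. It may be tailored to $P$, and we place no limit on computation. Our lower bounds also cover shared randomness, because they hold for each value of the shared coins.

### 2.2 Complexity of Reaching Agreement

A single message cannot produce agreement in general (Aaronson, 2005). The following theorem shows that two can, and that the human only needs to report her confidence. All proofs are in Appendix A.

**Theorem 1.** *For every instance with $d$ labels and all $\varepsilon,\delta\in(0,1)$, there is a deterministic protocol with two messages that reaches $(\varepsilon,\delta)$-agreement. The AI model sends $O_d((\varepsilon\delta)^{-(d+1)})$ bits, and the human replies with her rounded confidence.*

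Writing down a confidence value takes only $O(d\log(1/\varepsilon))$ bits, so one might expect a better protocol to be exponentially shorter. We show next that this is not so.

## 3 Lower Bounds for Reaching Agreement

In this section, we introduce a device that forces one party to have the last word. We then apply it to three labels and to binary labels.

### 3.1 Sketches and the Last Word

Fix an integer $k\ge100$, and let $N=4^kk^4$ and $D=k^{10}$. Let $v$ be a finite random variable with law $q$, some of whose values are declared *visible*.

A *sketch of $v$* is a list $z=(g_l,s_l)_{l\le N}$ of independent random variables. Each *guess* $g_l$ is a fresh draw from $q$, replaced by $\bot$ if it is not visible. Each *score* $s_l$ is uniform on $\{1/D,2/D,\dots,1\}$. Define
$$w(z,v)=\sum_{l\le N}\frac{s_l}{l}\cdot\frac{\mathbb I[g_l=v]}{q(v)}.$$
For any posterior $q'$ on $v$, the *reading* of the sketch is
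$$\sum_v q'(v)\,w(z,v)=\sum_{l:\,g_l\ne\bot}\frac{s_l}{l}\cdot\frac{q'(g_l)}{q(g_l)}. \tag{2}$$
Taking $q'=q$ gives
$$\sum_vq(v)\,w(z,v)\le1+\ln N\le2k. \tag{3}$$

Intuitively, if the conversation narrows $v$ down to a set of prior probability $\alpha$, the first guess in that set has index about $1/\alpha$. It contributes a term of order one to Eq. 2, so the reading does not average out. Every substantial disclosure about $v$ gives the holder of the sketch a new reading that the other party cannot predict. To restore agreement, the holder must then make a substantial disclosure in turn. Lemma 2 in Appendix A.2 makes this precise.

### 3.2 Three Labels and Unlimited Interaction

**Theorem 2.** *For every integer $k\ge100$, there is an instance with three labels on which every protocol that uses $k$ bits satisfies*
$$P\big(\|B-H\|_\infty\le k^{-19}\big)\le 40/k.$$
*Consequently, for every fixed $\delta<1$ and $d\ge3$, reaching $(\varepsilon,\delta)$-agreement requires $\Omega(\varepsilon^{-1/19})$ bits in the worst case.*

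Ideally, each party would hold a sketch of the other's entire features, so that neither could speak last. This is circular, since the features include the sketch. We break the circle by giving the parties private *ranks*, and letting a sketch see only features of lower rank.

For a large integer $M$, let $\mu(i,j)\propto1/|i-j|$ be a distribution on pairs of distinct ranks in $\{1,\dots,M\}$. We define distributions $\nu_1,\dots,\nu_M$ recursively. A draw from $\nu_i$ consists of the rank $i$ and a list of $N$ independent guesses and scores. Each guess is generated by drawing $j\sim\mu(\cdot\mid i)$, and is then a draw from $\nu_j$ if $j<i$ and $\bot$ otherwise.

Under the *reference distribution* $Q$, we draw $(I,J)\sim\mu$, and then $X\sim\nu_I$ and $V\sim\nu_J$ independently. Given $I=i$, the features are independent, and $X$ contains a sketch of $V$ whose visible values are those with $J<i$. Let $w_X$ be the corresponding function $w$, with $q=Q(V=\cdot\mid I=i)$. Define $w_V$ symmetrically. The instance is
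$$P(x,v,y)=Q(x,v)\cdot\begin{cases}p_0&y=0,\\ k^{-2}\,w_X(x,v)&y=1,\\ k^{-2}\,w_V(x,v)&y=2,\end{cases} \tag{4}$$
where $p_0$ makes the total mass one. By Eq. 3, $p_0\ge1-4/k$.

The proof has two steps. First, $B_1/B_0$ is proportional to the reading of the AI model's sketch, and $H_2/H_0$ to that of the human's. Therefore, up to an event of small probability, agreement implies that the party of higher rank made the last substantial disclosure. Second, each party can compute the time of its own last substantial disclosure. Exchanging these times would reveal whether $I>J$, which is impossible when $M$ is large.

### 3.3 Binary Labels and Limited Interaction

**Theorem 3.** *Let $r\ge1$ and $k\ge100r$ be integers, and let $\varepsilon=k^{-20(r+2)}$. There is an instance with binary labels such that:*

*(a) every protocol that uses $k$ bits and at most $r$ messages satisfies $P(\|B-H\|_\infty\le\varepsilon)\le16r/k$;*

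*(b) some protocol with $r+1$ messages, each of $O(\log(1/\varepsilon))$ bits, reaches $(\varepsilon,1/k)$-agreement.*

The instance is a chain of $m=r+1$ sketches. Let $u_{-1}$ and $u_0$ be constants. For $j=1,\dots,m$, let $z_j$ be a sketch of $u_{j-1}$ with all values visible, and let $u_j=(u_{j-2},z_j)$. Under the reference distribution $Q$, the sketches are independent. The AI model owns those with odd index and the human owns those with even index. With $p_j=k^{-20j}$ and $w_j=w(z_j,u_{j-1})$, set
$$P(x,v,0)=p_0\,Q(x,v),\qquad P(x,v,1)=Q(x,v)\sum_{j=1}^mp_jw_j. \tag{5}$$
Again $p_0$ makes the total mass one, and Eq. 3 gives $p_0\ge1-4k^{-19}$.

**Remark.** Theorems 1 and 3 show that, for binary labels and every fixed $r\ge2$, the cost of $(\varepsilon,1/2)$-agreement with $r$ messages is polynomial in $1/\varepsilon$. Taking $k$ polylogarithmic in Theorem 3 also shows that a protocol with $\operatorname{polylog}(1/\varepsilon)$ bits needs $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ messages in the worst case.

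## 4 Discussion and Limitations

**Binary labels with unlimited interaction.** We do not settle this case, which is the literal form of Aaronson's question. With two labels, both sketches enter the same odds ratio, and a protocol may use one to cancel the reading of the other. Theorem 2 prevents this by giving each sketch its own label. Theorem 3 prevents it with rapidly decreasing weights, which limits the length of the chain. We do not know whether two labels are inherently easier than three.

**Exponents and instance size.** We have not optimized the exponents. Our instances have extremely large feature spaces, and label $0$ is much more likely than the others. They rule out better guarantees that hold for all distributions, but they say little about small or structured tasks.

**Broader impact.** Our results concern ideal Bayesian parties who see the same transcript, and we make no empirical claim about people. They indicate that a design goal such as monotone alignment can be far cheaper to guarantee than close agreement.

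## 5 Conclusions

We have shown that, with three or more labels, no protocol can bring human and AI confidence within $\varepsilon$ of each other on all instances using fewer than polynomially many bits. For binary labels, the same holds for any fixed number of messages. In both settings, two messages of polynomial length suffice.

## A Proofs

### A.1 Proof of Theorem 1

Let $\gamma=\varepsilon\delta/(3d)$. We define candidate messages $F_0,F_1,\dots$, each a function of $X$, starting with the empty message $F_0$. Given $F_n$:

- let $H^n=P(Y=\cdot\mid V,F_n)$;
- let $C^n$ be $H^n$ with each coordinate rounded down to a multiple of $\gamma$;
- let $B^n=P(Y=\cdot\mid X,C^n)$.

The message $F_{n+1}$ consists of $F_n$ and, for every possible value $c$ of $C^n$, the sign vector of $P(Y=\cdot\mid X,C^n=c)-c$. The signs are arbitrary if $c$ has conditional probability zero. There are $O_d(\gamma^{-(d-1)})$ possible values of $c$.

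The sign vector $S$ at the realized value of $C^n$ is a function of $(X,C^n)$, and also a function of $(V,F_{n+1})$. Writing $e_Y$ for the indicator vector of $Y$, we get
$$\mathbb E\|B^n-C^n\|_1=\mathbb E\langle S,e_Y-C^n\rangle=\mathbb E\langle S,H^{n+1}-C^n\rangle\le\mathbb E\|H^{n+1}-H^n\|_1+d\gamma.$$

The sequence $(H^n)$ is a martingale in the probability simplex, so $\sum_n\mathbb E\|H^{n+1}-H^n\|_2^2\le1$. Thus some $n<\lceil\gamma^{-2}\rceil$ satisfies $\mathbb E\|H^{n+1}-H^n\|_1\le\sqrt d\,\gamma$. For this $n$, we have $\mathbb E\|B^n-H^n\|_1\le3d\gamma=\varepsilon\delta$.

Let the AI model send $F_n$, which has $O_d(\gamma^{-(d+1)})$ bits, and let the human reply with $C^n$. The final confidences are $B^n$ and $H^n$, and Markov's inequality completes the proof. ∎

### A.2 Auxiliary Lemmas

We pad every protocol to exactly $k$ bits by letting the last speaker send constant bits. This changes neither the posteriors nor the number of messages. We also write $Q$ for the joint law of the features and the transcript when the features are drawn from $Q$.

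Lemmas 1 and 2 concern the following setting.

- Under $Q$, the features of the two parties are independent. We call one party the *holder*.
- The variable $v$ is a function of the other party's features.
- The variable $u=(u',z)$ is a function of the holder's features, where $z$ is a sketch of $v$ that is independent of $u'$.
- The *view* $\omega$ consists of the other party's features and the transcript.
- The function $h(u',\omega)$ is real-valued and otherwise arbitrary.

Let $\lambda_\tau(g)=Q(v=g\mid\tau)/Q(v=g)$, with $\lambda_\tau(\bot)=0$. The set of values of $u$ whose reading is close to $h$ is
$$S_\omega=\Big\{u:\ \Big|\sum_{l\le N}\frac{s_l}{l}\lambda_\tau(g_l)-h(u',\omega)\Big|\le k^{-16}\Big\}.$$

Call a transcript *heavy* if $Q(\tau)\ge4^{-k}$. The other transcripts have total probability at most $2^{-k}\le k^{-2}$. Every heavy transcript satisfies $\lambda_\tau\le4^k$.

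Consider views $\omega^1,\dots,\omega^n$ with heavy transcripts $\tau^1,\dots,\tau^n$. We call them *separated* if, for each $j$, there is a set $G_j$ of visible values such that
$$Q(v\in G_j\mid\tau^j)\ge\tfrac12k^{-2}\qquad\text{and}\qquad\lambda_{\tau^j}\ge2\sum_{i\ne j}\lambda_{\tau^i}\ \text{ on }G_j. \tag{6}$$

**Lemma 1.** *For any fixed separated views $\omega^1,\dots,\omega^n$ with $n\le k$, we have $Q\big(u\in\bigcap_jS_{\omega^j}\big)\le2D^{-n}$.*

*Proof.* Call an index $l$ a *pivot for $j$* if $g_l\in G_j$ and $\lambda_{\tau^j}(g_l)/l\ge k^{-4}$. For fixed $j$, these events are independent across $l$. Since $k^4\lambda_{\tau^j}\le N$, their probabilities sum to
$$\sum_{g\in G_j}Q(v=g)\,\lfloor k^4\lambda_{\tau^j}(g)\rfloor\ \ge\ k^4\,Q(v\in G_j\mid\tau^j)-1\ \ge\ k^2/2-1.$$
Hence some $j$ lacks a pivot with probability at most $k\,e^{1-k^2/2}$. For $k\ge100$, this is at most $k^{-10k}\le D^{-n}$.

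Now condition on $u'$ and on the guesses, and suppose that every $j$ has a pivot $l_j$. These indices are distinct by Eq. 6. Condition also on all scores other than $s_{l_1},\dots,s_{l_n}$. It suffices to show that at most one of the $D^n$ equally likely choices of these $n$ scores puts $u$ in all the sets $S_{\omega^j}$.

Suppose that two choices do, and let $\Delta\ne0$ be their difference. Let $A_{ij}=\lambda_{\tau^i}(g_{l_j})/l_j$. Each coordinate of $A\Delta$ has absolute value at most $2k^{-16}$, so $\|A\Delta\|_1\le2k^{-15}$. On the other hand, Eq. 6 gives
$$\|A\Delta\|_1\ge\sum_j\Big(A_{jj}-\sum_{i\ne j}A_{ij}\Big)|\Delta_j|\ge\tfrac12k^{-4}\|\Delta\|_1\ge\tfrac12k^{-14}.$$
This is a contradiction. ∎

For $0\le t\le k$, define the following ratios at the realized values of $u$ and $v$:
$$R_t(u)=\frac{Q(u\mid\tau)}{Q(u\mid\tau_t)},\qquad R_t(v)=\frac{Q(v\mid\tau)}{Q(v\mid\tau_t)}.$$
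They measure how much is disclosed about each variable after time $t$.

**Lemma 2 (The holder has the last word).** *Let $\mathcal E$ be the event that $v$ is visible and $u\in S_\omega$. Then:*

*(a) $Q\big(\mathcal E,\ R_0(u)\le k^7\big)\le4k^{-2}$;*

*(b) for each $t$, $Q\big(\mathcal E,\ R_t(u)\le k^7,\ R_t(v)\ge k^5\big)\le4k^{-2}$.*

*Proof.* By Eq. 1, we have $Q(u\mid\omega)=Q(u\mid\tau)$.

(a) Discard the transcripts that are not heavy, and those with $Q(v\text{ visible}\mid\tau)<k^{-2}$. Together they contribute at most $2k^{-2}$. Any remaining view is separated on its own. By Lemma 1 with $n=1$,
$$Q\big(u\in S_\omega,\ R_0(u)\le k^7\mid\omega\big)\le k^7\cdot2/D\le k^{-2}.$$

(b) Call a visible value $g$ *new for $\tau$* if $Q(v=g\mid\tau)\ge k^5\,Q(v=g\mid\tau_t)$. Retain a transcript if it is heavy and its new values have posterior probability at least $k^{-2}$. The other transcripts contribute at most $2k^{-2}$.

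Let $\mathcal F$ be the event that $\tau$ is retained, $u\in S_\omega$ and $R_t(u)\le k^7$. This event is determined by $(u,\omega)$. It remains to show that $Q(\mathcal F\mid\tau_t)\le2k^{-2}$ for every $\tau_t$.

Suppose this fails for some $\tau_t$. Then the set
$$U=\{u:\ Q(\mathcal F\mid u,\tau_t)\ge k^{-2}\}$$
has probability at least $k^{-2}$ given $\tau_t$. Consider the following experiment. Draw $u\sim Q(\cdot\mid\tau_t)$. If $u\in U$, draw $k$ independent views $\omega^1,\dots,\omega^k$ from $Q(\cdot\mid u,\tau_t,\mathcal F)$. The experiment *succeeds* if $u\in U$ and these views are separated. We bound the probability of success in two ways.

*Lower bound.* The variables $u$ and $v$ are independent given $\tau$, and also given $\tau_t$. So, for every $g$,
$$\mathbb E_Q\big[Q(v=g\mid\tau)\,\big|\,u,\tau_t\big]=Q(v=g\mid\tau_t).$$
Fix $u\in U$. Conditioning on $\mathcal F$ increases this expectation by a factor of at most $k^2$.

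Now fix $j$, the view $\omega^j$, and a value $g$ that is new for $\tau^j$. By Markov's inequality, the second condition in Eq. 6 fails at $g$ with probability at most $2k\cdot k^2/k^5=2k^{-2}$. Applying Markov's inequality again, it fails on more than half of the posterior mass of the new values with probability at most $4k^{-2}$.

By a union bound over $j$, the views are separated with probability at least $1-4/k\ge1/2$. Hence the experiment succeeds with probability at least $k^{-2}/2$.

*Upper bound.* Since $\tau_t$ has a heavy extension, $Q(u\mid\tau_t)\le4^kQ(u)$. By Bayes' rule,
$$Q(\omega\mid u,\tau_t)=R_t(u)\,Q(\omega\mid\tau_t).$$
Therefore each outcome $(u,\omega^1,\dots,\omega^k)$ of the experiment has probability at most
$$4^kQ(u)\prod_{j=1}^k\Big(k^2\cdot k^7\cdot Q(\omega^j\mid\tau_t)\cdot\mathbb I[u\in S_{\omega^j}]\Big).$$
We sum first over $u$, using Lemma 1, and then over separated views. The probability of success is at most
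$$4^k\cdot k^{9k}\cdot2k^{-10k}=2(4/k)^k<k^{-2}/2.$$
This contradicts the lower bound. ∎

The last lemma converts agreement of confidences into agreement of odds.

**Lemma 3.** *Suppose that $P(x,v,0)=p_0Q(x,v)$ with $p_0\ge1-4/k$. Then $Q(B_0<1/2)\le5/k$. Moreover, if $B_0\ge1/2$ and $\|B-H\|_\infty\le2\varepsilon\le1/10$, then $|B_y/B_0-H_y/H_0|\le10\varepsilon$ for every $y\ne0$.*

*Proof.* The first claim follows from
$$p_0\,Q(B_0<\tfrac12)=\mathbb E_P\big[B_0\,\mathbb I[B_0<\tfrac12]\big]\le\mathbb E_P[1-B_0]=1-p_0.$$
For the second, note that $|B_yH_0-H_yB_0|\le2\varepsilon(B_y+B_0)\le2\varepsilon$ and $B_0H_0\ge1/5$. ∎

### A.3 Proof of Theorem 2

Let $\varepsilon=k^{-19}$. Consider the instance of Eq. 4, with $M$ so large that
$$2^k\,k^{118}\cdot\frac{2}{\ln M-1}\le\frac1k. \tag{7}$$
The confidences are always those defined by $P$, but we analyze them under $Q$.

Let $\mathcal G$ be the event that the integer vectors $\lfloor B/\varepsilon\rfloor$ and $\lfloor H/\varepsilon\rfloor$ differ by at most one in each coordinate. Then
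$$\{\|B-H\|_\infty\le\varepsilon\}\subseteq\mathcal G\subseteq\{\|B-H\|_\infty\le2\varepsilon\}.$$
Since $P(\mathcal G)\le Q(\mathcal G)+4/k$, it suffices to prove that $Q(\mathcal G)\le35/k$.

**The time of the last disclosure.** Define
$$\rho_t(X)=\frac{Q(X\mid I,\tau)}{Q(X\mid I,\tau_t)},\qquad\rho_t(V)=\frac{Q(V\mid J,\tau)}{Q(V\mid J,\tau_t)}.$$
Let $T_X$ be the largest $t$ with $\rho_t(X)>k^7$, or $-1$ if there is none. Define $T_V$ in the same way. Then $T_X$ is a function of $(X,\tau)$ and $T_V$ is a function of $(V,\tau)$. Both are less than $k$, because $\rho_k=1$.

By Eq. 1, $Q(x\mid i,\tau_t)\propto\nu_i(x)a_{\tau_t}(x)$, which changes only when the AI model sends a bit. Thus, if $T_X\ge0$, bit $T_X+1$ is sent by the AI model. Likewise, if $T_V\ge0$, bit $T_V+1$ is sent by the human. In particular, $T_X=T_V$ only if both equal $-1$.

**The party of higher rank has the last word.** Fix $i$. We apply Lemma 2 under $Q(\cdot\mid I=i)$, with the AI model as holder, $u=X$, $v=V$ and $h=p_0k^2H_1/H_0$. Here $v$ is visible exactly when $J<i$.

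By Eqs. 2 and 4, the reading of the AI model's sketch is
$$\mathbb E_Q[w_X\mid X,\tau]=p_0k^2B_1/B_0.$$
By Lemma 3, on $\mathcal G\cap\{B_0\ge1/2\}$ this is within $10k^2\varepsilon\le k^{-16}$ of $h$. If also $J<i$, the event $\mathcal E$ therefore holds.

Since $Q(V\mid I,J,\tau_t)=Q(V\mid J,\tau_t)$, the ratios in Lemma 2 are
$$R_t(u)=\rho_t(X),\qquad R_t(v)=\rho_t(V)\cdot\frac{Q(J\mid i,\tau)}{Q(J\mid i,\tau_t)}.$$
For each $t$, the last fraction is below $k^{-2}$ with probability at most $k^{-2}$. This follows by summing $Q(j\mid i,\tau)<k^{-2}Q(j\mid i,\tau_t)$ over the ranks $j$ that satisfy it.

Suppose now that $T_X\le T_V$. There are two cases.

- If $T_X=-1$, then $R_0(u)\le k^7$, and Lemma 2(a) applies.
- Otherwise $T_X<T_V$. At $t=T_V$ we have $R_t(u)\le k^7$. We also have $R_t(v)\ge k^5$, unless the fraction above is below $k^{-2}$. So Lemma 2(b) applies.

Summing over the $k$ possible values of $t$ and averaging over $i$ gives
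$$Q\big(\mathcal G,\ B_0\ge\tfrac12,\ J<I,\ T_X\le T_V\big)\le4k^{-2}+k(4k^{-2}+k^{-2})\le6/k.$$
The same argument, with the human as holder and label $2$ in place of label $1$, gives
$$Q\big(\mathcal G,\ B_0\ge\tfrac12,\ I<J,\ T_V\le T_X\big)\le6/k.$$

Adding $Q(B_0<1/2)\le5/k$, we find that $\operatorname{sgn}(T_X-T_V)=\operatorname{sgn}(I-J)$ on $\mathcal G$, outside an event of probability at most $17/k$. Therefore
$$\mathbb E_Q\big[\mathbb I[\mathcal G]\,\operatorname{sgn}(T_X-T_V)\,\operatorname{sgn}(I-J)\big]\ \ge\ Q(\mathcal G)-34/k. \tag{8}$$

**The ranks cannot be compared.** Hilbert's inequality (see Montgomery and Vaughan, 1974) states that, for all real vectors $\alpha$ and $\beta$,
$$\Big|\sum_{i\ne j}\frac{\alpha_i\beta_j}{i-j}\Big|\le\pi\|\alpha\|_2\|\beta\|_2.$$
The normalizing constant of $\mu$ is $\sum_{i\ne j}1/|i-j|\ge2M(\ln M-1)$. Hence, for all $\alpha,\beta\in[0,1]^M$,
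$$\big|\mathbb E_\mu[\alpha_I\beta_J\operatorname{sgn}(I-J)]\big|\le\frac{2}{\ln M-1}. \tag{9}$$

Call $(T_X,\lfloor B/\varepsilon\rfloor)$ and $(T_V,\lfloor H/\varepsilon\rfloor)$ the parties' *summaries*. Each is a function of one party's features and the transcript, and takes at most $(k+1)(k^{19}+1)^3\le k^{59}$ values. Together they determine $\mathbb I[\mathcal G]\operatorname{sgn}(T_X-T_V)$.

Fix a transcript and a pair of summaries. The features are independent given the ranks, with laws $\nu_i$ and $\nu_j$. By Eq. 1, the probability of this outcome given $(I,J)=(i,j)$ therefore has the form $\alpha_i\beta_j$ with $\alpha,\beta\in[0,1]^M$.

So the left side of Eq. 8 is a sum of at most $2^kk^{118}$ terms, each bounded in absolute value by Eq. 9. By Eq. 7, it is at most $1/k$. This gives $Q(\mathcal G)\le35/k$, as required.

For the final claim of the theorem, given a target precision $\varepsilon$, take $k=\lfloor\varepsilon^{-1/19}\rfloor$ and give any additional labels probability zero. For small $\varepsilon$ we have $40/k<1-\delta$, so $k$ bits do not suffice. ∎

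### A.4 Proof of Theorem 3

Consider the instance of Eq. 5. Note that $\varepsilon=k^{-20}p_m$, and that the features of the two parties are independent under $Q$.

**Part (a).** Fix $j\le m$. Let $O$ be the odds of label $1$ according to the owner of $z_j$, and let $O'$ be the other party's odds. Let $W_i$ be the expectation of $w_i$ under $Q$, given the transcript and the features of the owner of $z_j$. Then
$$p_0\,O=\sum_{i<j}p_iW_i+p_jW_j+\sum_{i>j}p_iW_i.$$

The features are independent given $\tau$. Hence the first sum is a function of $(u_{j-2},\tau)$, and $W_j$ is the reading of $z_j$. By Eq. 3, the last sum has mean at most $4k^{-19}p_j$. It therefore exceeds $\frac12k^{-16}p_j$ with probability at most $8k^{-3}\le k^{-2}$.

We apply Lemma 2 with $u=u_j$, $u'=u_{j-2}$, $v=u_{j-1}$ and
$$h=\frac1{p_j}\Big(p_0\,O'-\sum_{i<j}p_iW_i\Big).$$
Let $\mathcal A=\{\|B-H\|_\infty\le\varepsilon,\ B_0\ge1/2\}$. On $\mathcal A$, Lemma 3 gives $|O-O'|\le10\varepsilon\le\frac12k^{-16}p_j$. Thus $\mathcal A$ implies $\mathcal E$, outside an event of probability at most $k^{-2}$.

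Let $T_j$ be the largest $t$ with $R_t(u_j)>k^7$, or $-1$ if there is none. In particular, $T_0=-1$. As in Appendix A.3, if $T_j\ge0$ then bit $T_j+1$ is sent by the owner of $z_j$. So $T_j=T_{j-1}$ only if both equal $-1$. The two parts of Lemma 2 now give
$$Q(\mathcal A,\ T_j\le T_{j-1})\le k^{-2}+4(k+1)k^{-2}\le5/k.$$

If $-1<T_1<\dots<T_m$, the transcript contains $m$ bits, in order, whose senders alternate. This needs at least $m=r+1$ messages. Hence, with at most $r$ messages, some $j$ always has $T_j\le T_{j-1}$, and so $Q(\mathcal A)\le5(r+1)/k$. Adding $Q(B_0<1/2)\le5/k$ and $1-p_0\le1/k$, we obtain
$$P(\|B-H\|_\infty\le\varepsilon)\le(5r+11)/k\le16r/k.$$

**Part (b).** In message $j$, the owner of $z_j$ computes its reading $\alpha_j$ under the current $Q$-posterior of $u_{j-1}$. The owner sends $\lfloor\alpha_j/\varepsilon\rfloor$ if $\alpha_j\le k^3$, and an overflow symbol otherwise. This takes $O(\log(1/\varepsilon))$ bits. By Eq. 3 and Markov's inequality, some message overflows with $P$-probability at most $2m/k^2+4k^{-19}\le1/k$.

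Message $j$ depends only on $z_j$ and the earlier messages. Under $Q$, given the transcript, the sketches are therefore independent, and each is uniform on some set. In particular, $u_{j-1}$ is uniform on a set $U$ that is fixed after message $j-1$. So the owner's final expectation of $w_j$ is $\alpha_j$.

Message $j$ depends on the guesses in $z_j$ only through their membership in $U$. The conditional law of $z_j$ is thus invariant under permutations of $U$. It follows that the other party's final expectation of $w_j$ is the same for every $u_{j-1}\in U$, and equals $\mathbb E_Q[w_j\mid\tau]=\mathbb E_Q[\alpha_j\mid\tau]$.

If no message overflows, the two expectations of $w_j$ differ by at most $\varepsilon$ for every $j$. The odds then differ by at most $\varepsilon\sum_jp_j/p_0\le\varepsilon$. Since $o\mapsto o/(1+o)$ is $1$-Lipschitz on $[0,\infty)$, we conclude that $\|B-H\|_\infty\le\varepsilon$. ∎
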